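# A short proof of a corrected periodic secretary guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic secretary algorithm of Flaspohler, Roy and Girdhar, which irrevocably selects up to $k$ samples from a noisy periodic stream under a monotone submodular utility. The original analysis compares each sample with a random optimum and then discounts for samples that are never taken. We instead compare the algorithm with one deterministic number. Every accepted sample closes a $1/k$ fraction of the gap to this number, so it only remains to count samples. The original inequality is false as printed, and we give counterexamples. Our argument proves a corrected inequality whose approximation factor is best possible for the algorithm. It uses only submodularity, Jensen's inequality and Pascal's recursion.

## I. Introduction

A marine observatory with a few single-use water samplers must decide on the spot when to use them. Its observations do not arrive in random order, but they roughly repeat every year. The *periodic secretary algorithm* [1] exploits this by recording one period and using it to set acceptance thresholds for the rest of the stream.

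Consider a stream of length $N$ with period $T$ and utility noise $\sigma^2$, and let $\lambda$ be the slack in the threshold. The main result of [1], Theorem 1 there, compares the selected set $\mathcal A$ with the best set $\mathcal A^*$ of $k$ observations:

$$
\mathbb E f(\mathcal A)\ \ge\ \frac{\min\big(k,\,Q(-\lambda/\sigma^2)\lfloor N/T\rfloor\big)}{k}\Big(1-\frac1e\Big)\Big(f(\mathcal A^*)-k\big(\lambda+\sigma\sqrt{2\log\lfloor N/T\rfloor}\big)\Big). \tag{1}
$$

Here $Q$ is the standard Gaussian tail. Since $f(\mathcal A^*)$ is random, we read it in expectation.

We do not prove (1) verbatim, because it is false. Two of its errors are slips: $\lambda/\sigma^2$ should be $\lambda/\sigma$, and the recorded period offers no chance to sample. Two are substantive: the leading factor can be too large when the expected number of successful periods is near $k$, and the logarithm can be too small when periods are long.

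This paper makes three contributions:

- We give a short, self-contained proof of a corrected theorem for the same algorithm, the same benchmark and all nonnegative monotone submodular utilities.
- We show that, once the two slips are repaired, our factor is at least that of (1) outside a window of width $O(\sqrt{k\log k})$. Inside the window it is at least $1-1/\sqrt{2\pi k}$ times that factor.
- We show that our factor is optimal and that each of the four errors needs correcting.

## II. Related Work

In the offline setting, Nemhauser, Wolsey and Fisher [2] show that each greedy step closes a $1/k$ fraction of the gap to the optimum. We use their recursion. Horel and Singer [3] carry it out with inexact evaluations, and [1] follows their argument. Badanidiyuru et al. [4] tie streaming thresholds to the distance from a fixed guess of the optimum. Our target number plays a similar role, but appears only in the analysis.

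For irrevocable selection in random order, Bateni et al. [5] obtain a constant competitive ratio; later work includes [6] and [7]. Those guarantees do not cover periodic arrivals.

The closest work is [1], and we know of no later proof or correction of its theorem. The model, the algorithm and the idea of treating each period as one trial all come from there. Its proof bounds the expected loss of each sample, derives a guarantee assuming that all $k$ samples are taken, estimates the expected number of samples, and joins these through a claim about prefixes of $\mathcal A$. The sets, gains and counts involved are all dependent. Our proof needs no expected loss per sample, no hypothetical complete run and no prefix claim, and the dependence never has to be examined.

## III. Technical Background

Let $f$ be a nonnegative measurable function on finite subsets of an observation space $\mathcal V$. Write $f_B(\mathbf x)=f(B\cup\{\mathbf x\})-f(B)$ for the gain of $\mathbf x$ given $B$.

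**Definition 1** (Monotone submodularity). The function $f$ is monotone submodular if $f_B(\mathbf x)\ge f_C(\mathbf x)\ge0$ whenever $B\subseteq C$.

We assume this throughout. Adding the elements of a set $O$ to $B$ one at a time gives

$$
f(O)\le f(B)+\sum_{\mathbf x\in O}f_B(\mathbf x). \tag{2}
$$

## IV. Model

The stream is $\mathbf x_0,\dots,\mathbf x_{N-1}$, with $1\le k,T\le N$. The *phase* of position $i$ is $i\bmod T$. The reference observations $\mathbf x_0,\dots,\mathbf x_{T-1}$ are fixed, and they are followed by

$$n=\lfloor N/T\rfloor-1$$

complete periods. The later observations are independent random points of a set $\mathcal V'\subseteq\mathcal V$. With continuous noise, $\mathcal V'$ may exclude the reference points. The set $\mathcal A^*$ maximizes $f$, in hindsight, over all choices of $k$ positions.

For a fixed set $B\subseteq\mathcal V'$ with $|B|<k$, define the utility noise

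$$Z_i(B)=f_B(\mathbf x_i)-f_B(\mathbf x_{i\bmod T}).$$

The analysis in [1] takes this to be $\mathcal N(0,\sigma^2)$ for $i\ge T$. We assume only that, for all such $B$ and all $i$,

$$
\mathbb E\,e^{\theta Z_i(B)}\le e^{\theta^2\sigma^2/2}\quad(\theta>0),\qquad \Pr\big(Z_i(B)\ge-\lambda\big)\ge p. \tag{3}
$$

Both conditions are automatic for $i<T$. Gaussian noise satisfies them with $p=Q(-\lambda/\sigma)\ge1/2$.

The weaker assumption is useful because a monotone function has nonnegative gains, which cannot be exactly Gaussian unless $\sigma=0$. Assumption (3) also covers symmetrically clipped Gaussian noise, with the same $\sigma$ and $p$.

## V. Sampling Algorithm

For $\lambda\ge0$, define the threshold

$$\tau(B)=\max_{0\le r<T}f_B(\mathbf x_r)-\lambda .$$

Written in terms of gains, the algorithm of [1] is as follows.

> **Algorithm 1** (Periodic secretary algorithm)
> 1. Set $\mathcal A\gets\emptyset$.
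> 2. For $i=T,\dots,N-1$, add $\mathbf x_i$ to $\mathcal A$ if $f_{\mathcal A}(\mathbf x_i)\ge\tau(\mathcal A)$. Stop after $k$ acceptances.
> 3. Return $\mathcal A$.

## VI. Theoretical Algorithm Performance

Theorem 1 follows from two lemmas, one on the size of the thresholds and one on how often they are met. Let $K$ be the number of acceptances, let $X\sim\mathrm{Bin}(n,p)$, and put

$$
q=1-\frac1k,\qquad \delta=\sigma\sqrt{2\log(N/k)},\qquad W=\mathbb E f(\mathcal A^*)-k(\lambda+\delta).
$$

We use the convention $0^0=1$. The number $W$ is our deterministic target.

**Lemma 1.** Every $B\subseteq\mathcal V'$ with $|B|<k$ satisfies $\tau(B)\ge\big(W-f(B)\big)/k$.

**Proof of Lemma 1.** Fix $B$, and let $\bar Z$ be the average of $Z_i(B)$ over the $k$ positions of $\mathcal A^*$. By (2),

$$f(\mathcal A^*)\le f(B)+k\big(\tau(B)+\lambda+\bar Z\big),$$

so it suffices to show $\mathbb E\bar Z\le\delta$. We use the standard exponential-moment argument for maxima [8, Sec. 2.5]. For $\theta>0$, Jensen's inequality and (3) give

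$$
e^{\theta\mathbb E\bar Z}\le\mathbb E\,e^{\theta\bar Z}\le\frac1k\sum_{i<N}\mathbb E\,e^{\theta Z_i(B)}\le\frac Nk\,e^{\theta^2\sigma^2/2}. \tag{4}
$$

Hence $\mathbb E\bar Z\le\inf_{\theta>0}\big(\theta^{-1}\log(N/k)+\theta\sigma^2/2\big)=\delta$. ∎

Nothing in the statement of Lemma 1 is random. It therefore applies to whichever set the algorithm holds, however that set depends on the stream.

**Lemma 2.** For $0\le j\le k$, we have $\Pr(K\ge j)\ge\Pr(X\ge j)$.

**Proof of Lemma 2.** Number the periods from $0$, and let $K_t$ count the acceptances through period $t$. For $1\le t\le n$, condition on the stream before period $t$ and suppose $K_{t-1}<k$. Let $B$ be the set held, and let $r$ attain the maximum in $\tau(B)$. By independence and (3), $f_B(\mathbf x_{tT+r})\ge\tau(B)$ with probability at least $p$. In that event the algorithm accepts this observation, unless it has already accepted one in period $t$. Thus, for $1\le j\le k$,

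$$\Pr(K_t\ge j)\ge(1-p)\Pr(K_{t-1}\ge j)+p\Pr(K_{t-1}\ge j-1).$$

The tails of $\mathrm{Bin}(t,p)$ satisfy this recursion with equality and have the same values at $t=0$ and at $j=0$. Induction on $t$ and $K\ge K_n$ finish the proof. ∎

**Theorem 1.** Under (3), the periodic secretary algorithm satisfies

$$
\mathbb E f(\mathcal A)\ \ge\ \rho\,\Big(\mathbb E f(\mathcal A^*)-k\big(\lambda+\sigma\sqrt{2\log(N/k)}\big)\Big),\qquad \rho=1-\mathbb E\,q^{\min(k,X)}. \tag{5}
$$

**Proof.** Assume $W\ge0$, since otherwise (5) follows from $f\ge0$. By Lemma 1, a sample added to $B$ gains at least $1/k$ of the gap $W-f(B)$. The initial gap is at most $W$, so on every run

$$f(\mathcal A)\ge(1-q^K)\,W. \tag{6}$$

The right side is nondecreasing in $K$. Take expectations and apply Lemma 2. ∎

The proof of the guarantee is now complete. The rest of the paper compares it with (1). After the two slips are repaired, the factor in (1) is

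$$\rho_0=\Big(1-\frac1e\Big)\frac{\min(k,pn)}k .$$

**Corollary 1.** Let $p\ge1/2$ and $\ell=\log(9k)$. Then $\rho\ge\rho_0$ if $n\le k$, if $p=1$, or if $|pn-k|\ge\sqrt{k\ell}+\ell$. In all cases, $\rho\ge(1-1/\sqrt{2\pi k})\,\rho_0$.

These are estimates on the binomial distribution, and they are proved in the Appendix. They cover both regimes emphasized in [1]: many more periods than samples, and many more samples than periods.

The noise term in (5) is no larger than that of (1) when $N/k\le\lfloor N/T\rfloor$. For a whole number of periods, this means $k\ge T$.

The proof in [1] obtains its noise term by placing the largest gain in the phase of the best reference observation. If this is assumed for every $B$, our proof gives that term too. Replace $\bar Z$ by the largest noise in that phase, so that (4) concerns one position out of at most $\lceil N/T\rceil$. Theorem 1 then holds with $\log\lceil N/T\rceil$ in place of $\log(N/k)$.

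## VII. Examples

Both examples use observations with an exact phase and a noisy reading. Let $\mathbf x_r=(r,0)$ for $r<T$, and let $\mathbf x_i=(i\bmod T,z_i)$ afterwards, with independent standard Gaussian $z_i$. Take $\mathcal V'$ to be the points with nonzero reading. For $L>\lambda$, let $[z]_L$ denote $z$ clipped to $[-L,L]$, and set

$$f(B)=h(\text{phases occurring in }B)+\sum_{(r,z)\in B}\big(L+[z]_L\big).$$

If $h$ is nonnegative, monotone and submodular, then so is $f$. For fixed $B\subseteq\mathcal V'$, we have $Z_i(B)=[z_i]_L$ almost surely when $i\ge T$. By symmetry,

$$\mathbb E\,e^{\theta[z]_L}=\mathbb E\cosh(\theta[z]_L)\le\mathbb E\cosh(\theta z)=e^{\theta^2/2}.$$

Thus (3) holds with $\sigma=1$ and $p=Q(-\lambda)$. In both examples, the probability that any clipping occurs can be made arbitrarily small.

### A. The factor $\rho$ is optimal

We arrange the standard worst case for greedy coverage (see [9]) in an unfavorable order. Let $k\ge2$, $T=2k$, $N=(n+1)T$ and $1/k<a<1$. Divide the unit square into equal columns $C_1,\dots,C_k$. Also take disjoint rows $R_1,\dots,R_k$, where $R_j$ has height $a(1-a)^{j-1}$. Assign these regions to the phases in the order

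$$C_1,\dots,C_k,\ R_k,\dots,R_1,$$

and let $h$ be $M$ times the area covered. The columns give $f(\mathcal A^*)\ge M$.

Once $R_1,\dots,R_{j-1}$ are covered, $R_j$ adds area $a(1-a)^{j-1}$. Each column adds only $(1-a)^{j-1}/k$, and every other row also adds less than $R_j$. Take $M$ so large that all these differences, multiplied by $M$, exceed $L+\lambda$. Then only an observation of $R_j$ can meet the threshold, and it does so exactly when its reading is at least $-\lambda$.

Since $R_{j+1}$ precedes $R_j$, at most one sample is taken per period. Hence $K$ has the law of $\min(k,X)$, and

$$f(\mathcal A)\le M\big(1-(1-a)^K\big)+2kL.$$

Let $M\to\infty$ and then $a\downarrow1/k$. This shows that no factor larger than $\rho$ is valid, whatever additive loss depending on $k,N,T,\lambda,\sigma$ is allowed.

For $k=3$, $n=6$ and $\lambda=0$, we have $p=1/2$ and

$$\rho=\frac1{64}\Big(6\cdot\frac13+15\cdot\frac59+42\cdot\frac{19}{27}\Big)=\frac{359}{576}<0.624 .$$

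The factor in (1) is $1-1/e>0.632$, with or without the two slips. So (1) is false.

The slips also need repair in their own right. If $n=0$, nothing is sampled, yet the right side of (1) is positive for large $M$. If $\lambda>0$, scaling $f,\lambda,\sigma$ by $\varepsilon\to0$ leaves the run unchanged but sends $Q(-\lambda/\sigma^2)$ to $1$. For $n=k=3$ and small $\lambda$, (1) would then promise the factor $1-1/e$, whereas $\rho$ is close to $1-(5/6)^3<0.43$.

### B. The logarithm cannot count only periods

Take $h=0$, $k=1$, $\lambda=0$, $N=3T$ and $L=\sqrt{2\log N}$, and let $T\to\infty$. The algorithm accepts the first nonnegative reading after the reference period, so

$$\mathbb E f(\mathcal A)\le L+\mathbb E[z\mid z\ge0]\le L+1 .$$

The largest of the $2T$ Gaussian readings is $(1+o(1))L$ in probability, so $\mathbb E f(\mathcal A^*)=(2-o(1))L$. The noise term in (1) is the constant $\sqrt{2\log3}$. Thus (1) would require $\mathbb E f(\mathcal A)\ge1.26L$ for large $T$, a contradiction. The contradiction persists if the factor in (1) is replaced by $\rho=3/4$.

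## VIII. Discussion and Conclusion

The simplification comes from averaging over the noise before running the algorithm. This turns the offline optimum into a fixed target, against which the greedy recursion holds on every run. Inequality (6) then reduces the analysis to counting samples. Independence is used only for that count, so (6) also holds for correlated noise satisfying the first condition in (3). The resulting factor is optimal. We do not claim that the additive term is optimal for every choice of parameters.

## Appendix

Theorem 1 does not depend on this appendix.

**Proof of Corollary 1.** Put $\mu=pn$. For $0\le s\le1$,

$$1-e^{-s}\ge\Big(1-\frac1e\Big)s+\frac{s(1-s)}{2e}, \tag{7}$$

because the difference of the two sides is concave and vanishes at both endpoints. Since $q^j\le e^{-j/k}$, it follows that

$$\rho\ge\Big(1-\frac1e\Big)\frac{\mathbb E\min(k,X)}k .$$

This settles the case $p=1$. It also gives the last claim of the corollary, by Stirling's bound $k^ke^{-k}/k!\le1/\sqrt{2\pi k}$ and the following inequality for binomial $X$ [10, Lemmas 4.2 and 4.3]:

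$$\mathbb E\min(k,X)\ge\big(1-k^ke^{-k}/k!\big)\min(k,\mathbb EX).$$

*Case $n\le k$.* Here $\rho=1-(1-p/k)^n\ge1-e^{-\mu/k}\ge\rho_0$, by (7).

*Case $n>k$ and $\mu\le k-\sqrt{k\ell}-\ell$.* Put $s=\mu/k$. We have

$$q^{\min(k,X)}\le q^X+\frac{(X-k)^+}{ek},\qquad \mathbb E(X-k)^+\le\tfrac12\mathbb E|X-\mu|\le\tfrac12\sqrt\mu .$$

Hence $\rho\ge1-e^{-s}-\sqrt\mu/(2ek)$. Since $\mu\ge k/2$ and $k-\mu\ge\sqrt{2k}$, we have $s(1-s)\ge\sqrt\mu/k$. Now (7) gives $\rho\ge\rho_0$.

*Case $\mu\ge k+\sqrt{k\ell}+\ell$.* With $d=\mu-k$, we have $d(d-\ell)\ge k\ell$, that is, $d^2\ge\ell\mu$. Hoeffding's inequality and $n\le2\mu$ give

$$\Pr(X<k)\le e^{-2d^2/n}\le e^{-\ell}=\frac1{9k}.$$

Also,

$$q^k\le e^{-1-1/(2k)}\le\frac1e\cdot\frac{2k}{2k+1}\le\frac1e-\frac1{9k}.$$

Therefore $\rho\ge1-q^k-\Pr(X<k)\ge1-1/e=\rho_0$. ∎
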